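\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theo}{\bf Theorem}
\newtheorem{Lem}{\bf Lemma}
\newtheorem{Assum}{\bf Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bb}{\boldsymbol{b}}

\begin{document}
\title{Polar Code Based Federated Learning: A Short Proof of the Convergence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xiao, Kang and Liu bounded the optimality gap of federated learning (FL) in which quantized gradients are carried by short polar codes. Their proof estimates the channel, quantization, scheduling and sampling errors one by one. We give a short proof that needs no such decomposition. Whatever the channel does, a reconstructed gradient stays in the range of the quantizer, and the size of this range is already paid for by the first of the six terms in their constant. This yields their bound with the other five terms removed and for a wider range of step sizes. Like the original, our proof uses uniformity conditions that their paper introduces in the course of its proof. We show by counterexample that the bound is false if these conditions are omitted. Since the conditions are very restrictive, we also derive, from the same recursion, a corrected bound that needs none of them.
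\end{abstract}

\section{Introduction}
In federated learning (FL), users train a common model by sending updates to a server while keeping their data. On a digital link, each update is first rounded and then exposed to decoding errors. Xiao, Kang and Liu \cite{XKL} send the bits of each gradient component through the unequally reliable synthesized channels of a polar code \cite{Arikan}. Their main result \cite[Theorem 1]{XKL} bounds the expected optimality gap after $T$ rounds.

Existing convergence proofs for such systems follow two routes. Some works, e.g., \cite{Li}, \cite{Wei}, introduce auxiliary iterates and treat each source of error separately. Others, e.g., \cite{Chang}, regard the aggregated update as one stochastic gradient and apply the classical recursion for stochastic gradient descent (SGD) \cite{NJLS}, \cite{RSS}. Bit errors are treated as zero-mean noise in \cite{Qu}, and general biased gradients are analyzed in \cite{AS}.

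The only proof of \cite[Theorem 1]{XKL} that we know is the original one, which takes the first route. It has two drawbacks. The first is length: it uses three auxiliary sequences and four lemmas, which control four squared errors and three cross terms. The second is that it relies on distributional conditions that are absent from the statement of the theorem.

This paper takes the second route. The SGD recursion is that of \cite[Section 2.1]{NJLS}, and its use for quantized FL is as in \cite{Chang}. Confining received gradients to a fixed range is also known, as a design against bit errors \cite{Ma}. Our contribution is to observe that, under the conditions used in \cite{XKL}, the range alone forces the aggregated gradient to have norm at most $2G$, where $G^2$ bounds the second moments of the local gradients. No channel or scheduling variance then has to be computed. Section \ref{sec:conv} contains the whole proof. Section \ref{sec:without}, which that proof does not use, shows that the statement fails without the extra conditions and gives a corrected bound.

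\section{System Model}
We use the model of \cite{XKL}. A server and $M$ users minimize $F=\frac1M\sum_{k=1}^M F_k$ over $\mathbb R^d$. Let $\bw^*$ be the minimizer, and let $F^*$ and $F_k^*$ be the minima of $F$ and $F_k$. Since $F_k(\bw^*)\ge F_k^*$, we have $\Gamma\triangleq F^*-\frac1M\sum_k F_k^*\ge0$. Round $t+1$ has three steps.

\textbf{Local Computation:} User $k$ computes a stochastic gradient $\bg_{t+1}^k$ at the current model $\bw_t$. Its components are assumed to lie in $[B_{min},B_{max}]$.

\textbf{Transmission:} The gradient is quantized to $Q(\bg_{t+1}^k)$, sent over a binary erasure channel with erasure probability $\epsilon$, and reconstructed as $\tilde Q(\bg_{t+1}^k)$. We define these vectors for all users, whether or not they are scheduled.

\textbf{Aggregation:} A set $\mathcal S_{t+1}$ of $K$ users is drawn uniformly, independently of $\bw_t$ and of the above vectors, and
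\begin{align}
\hat\bg_{t+1}&=\frac1K\sum_{k\in\mathcal S_{t+1}}\tilde Q(\bg_{t+1}^k),\label{agg}\\
\bw_{t+1}&=\bw_t-\eta_{t+1}\hat\bg_{t+1}.\label{update}
\end{align}

\section{The Polar Code Based FL Scheme}
We describe the scheme of \cite{XKL} for one component $g$ of one gradient $\bg_{t+1}^k$, and suppress the indices.

\subsection{Quantization}
Write $[B_{min},B_{max}]=[c-R,c+R]$. With $n\ge1$ bits, put $m=2^n-1$ and $\Delta=2R/m$. The levels are $s_i=B_{min}+i\Delta$ for $0\le i\le m$. If $g=s_i+p\Delta$ with $p\in[0,1]$, then $Q(g)$ is $s_{i+1}$ with probability $p$ and $s_i$ otherwise. Hence
\begin{align}
\E[Q(g)\mid g,\bw_t]&=g,\label{q1}\\
\E[Q(g)^2\mid g,\bw_t]&=g^2+p(1-p)\Delta^2.\label{q2}
\end{align}
The bits $B_1,\dots,B_n$ are defined by\footnote{The offset $B_{min}$ is omitted from the binary expansions displayed in \cite{XKL}. It is required by the definition of the levels, and it cancels in $\tilde Q-Q$.}
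\begin{align}
Q(g)=B_{min}+\Delta\sum_{l=1}^n2^{l-1}B_l.\label{bits}
\end{align}

\subsection{Polar coding and reconstruction}
Let $Z_l=Z(W_N^{(l)})\in[0,1]$ be the Bhattacharyya parameters of the synthesized channels of a polar code of length $N$, in nondecreasing order. Bit $B_l$ is sent through $W_N^{(l)}$ and decoded as $\hat B_l$. Following \cite{XKL}, we model decoding errors as symmetric, with rates determined by the channel alone:
\begin{align}
\mathsf{Pr}(\hat B_l\ne B_l\mid B_l,\bw_t)=P_l\le Z_l.\label{channel}
\end{align}
Errors in different bits may be dependent. The server sets $\bar B_l=Z_l$ if $\hat B_l=0$ and $\bar B_l=1-Z_l$ if $\hat B_l=1$, and outputs
\begin{align}
\tilde Q(g)=B_{min}+\Delta\sum_{l=1}^n2^{l-1}\bar B_l.\label{recon}
\end{align}

\section{Convergence Analysis}\label{sec:conv}
The first five assumptions are those listed in \cite{XKL}. They apply to every user $k$, all $\bv,\bw\in\mathbb R^d$, and $0\le t<T$.
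\begin{Assum}
$F_k(\bv)\le F_k(\bw)+\langle\nabla F_k(\bw),\bv-\bw\rangle+\frac L2\|\bv-\bw\|^2$.
\end{Assum}
\begin{Assum}
$F_k(\bv)\ge F_k(\bw)+\langle\nabla F_k(\bw),\bv-\bw\rangle+\frac\mu2\|\bv-\bw\|^2$, where $\mu>0$.
\end{Assum}
\begin{Assum}
$\E[\bg_{t+1}^k\mid\bw_t]=\nabla F_k(\bw_t)$.
\end{Assum}
\begin{Assum}
$\E\|\bg_{t+1}^k\|^2\le G^2$.
\end{Assum}
\begin{Assum}
$\E\|\bg_{t+1}^k-\nabla F_k(\bw_t)\|^2\le\sigma_k^2$.
\end{Assum}

The sixth collects conditions that \cite{XKL} imposes during its proof.
\begin{Assum}
For each component $g$ of each $\bg_{t+1}^k$:
\begin{itemize}
\item[(a)] $Q(g)$ is uniform on the $2^n$ levels;
\item[(b)] the position $p$ of $g$ in its cell is uniform on $[0,1]$;
\item[(c)] given $\bw_t$, each bit $B_l$ is uniform on $\{0,1\}$.
\end{itemize}
\end{Assum}

In \cite{XKL}, (a) is declared at the start of the proof of Lemma 4, and (b) enters through the integration over $p$ in the proof of Lemma 5. Uniformity of $B_l$ is also declared in the proof of Lemma 4, where it is used to evaluate an expectation given $\bw_t$. Part (c) makes this conditioning explicit. Theorem \ref{th:false} below shows that unconditional uniformity would not suffice.

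\begin{Theo}[{\cite[Theorem 1]{XKL}, with its hypotheses made explicit}]\label{th:main}
Let Assumptions 1--6 hold, and let $0<\eta_t\le1/\mu$ for $1\le t\le T$. Then
\begin{align}
\E[F(\bw_T)-F^*]\le{}&\frac L2\Bigg[\prod_{t=1}^T(1-\mu\eta_t)\Bigg]\E\|\bw_0-\bw^*\|^2\nonumber\\
&+\frac L2\sum_{t=1}^T\Bigg[\prod_{j=t+1}^T(1-\mu\eta_j)\Bigg]\eta_t^2H,\label{bound}
\end{align}
where
\begin{align}
H={}&4G^2+4L\Gamma+\frac1{M^2}\sum_{k=1}^M\sigma_k^2+d\Delta^2\sum_{l=1}^n4^{l-1}Z_l\nonumber\\
&+\frac d6\Delta^2+\frac{(M-K)G^2}{K(M-1)},\label{H}
\end{align}
and the last term is read as zero if $M=1$. Moreover, (\ref{bound}) holds with $4G^2$ in place of $H$.
\end{Theo}

\begin{Remark}
Since $\mu\le L$, the theorem covers the range $\eta_t\le\min\{1,\frac1{2L}\}$ of \cite{XKL}. We index the step sizes as they occur in (\ref{bound}). The original proof also takes them to be nonincreasing with $\eta_t\le2\eta_{t+1}$, and uses independence across users. We need none of this, and we use neither Assumption 5 nor the inequality $P_l\le Z_l$.
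\end{Remark}

\begin{Remark}\label{rem:restrictive}
Assumption 6(c) is severe, both here and in \cite{XKL}. With (\ref{q1}), (\ref{bits}) and Assumption 3, it gives $\nabla F(\bw_t)=(c,\dots,c)$. By strong convexity, $\bw_0,\dots,\bw_{T-1}$ must then all equal one fixed point. The proof below uses (c) only to cancel the mean of the channel error. Theorem \ref{th:general} keeps that mean and dispenses with Assumption 6.
\end{Remark}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
Let $\bb_t=\E[\hat\bg_{t+1}\mid\bw_t]-\nabla F(\bw_t)$. We need two facts, proved below for $0\le t<T$.

\begin{Lem}\label{lem:mean}
$\bb_t=\boldsymbol 0$.
\end{Lem}
\begin{Lem}\label{lem:size}
$\|\hat\bg_{t+1}\|^2\le4G^2$ for every channel outcome.
\end{Lem}

Put $\Theta_t=\E\|\bw_t-\bw^*\|^2$. Averaging over $k$ shows that $F$ satisfies Assumptions 1 and 2. Adding the strong convexity inequalities for $(\bw,\bw^*)$ and $(\bw^*,\bw)$, with $\nabla F(\bw^*)=\boldsymbol0$, gives $\langle\nabla F(\bw),\bw-\bw^*\rangle\ge\mu\|\bw-\bw^*\|^2$. In particular $\Theta_0\le G^2/\mu^2$, and every $\Theta_t$ is finite because the steps are bounded. Expanding the square in (\ref{update}) and conditioning on $\bw_t$, we get
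\begin{align}
\Theta_{t+1}\le{}&(1-2\mu\eta_{t+1})\Theta_t+\eta_{t+1}^2\E\|\hat\bg_{t+1}\|^2\nonumber\\
&-2\eta_{t+1}\E\langle\bb_t,\bw_t-\bw^*\rangle.\label{step}
\end{align}
By the two lemmas,
\begin{align}
\Theta_{t+1}\le(1-\mu\eta_{t+1})\Theta_t+4G^2\eta_{t+1}^2.
\end{align}
The factors $1-\mu\eta_t$ are nonnegative, so this inequality can be iterated. Smoothness gives $\E[F(\bw_T)-F^*]\le\frac L2\Theta_T$, which proves (\ref{bound}) with $4G^2$ in place of $H$. Finally, $4G^2\le H$ because every term of (\ref{H}) is nonnegative.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:mean}}
The error $\bar B_l-B_l$ equals $(1-2B_l)Z_l$ if the bit is decoded correctly, and $(1-2B_l)(1-Z_l)$ otherwise. Thus, with $q_l=(1-P_l)Z_l+P_l(1-Z_l)$,
\begin{align}
\E[\tilde Q(g)-Q(g)\mid\bw_t]=\Delta\sum_{l=1}^n2^{l-1}q_l\,\E[1-2B_l\mid\bw_t].\label{bitbias}
\end{align}
By uniform scheduling, (\ref{q1}) and Assumption 3, each component of $\bb_t$ is the average of (\ref{bitbias}) over the $M$ users. By Assumption 6(c), (\ref{bitbias}) is zero. \hfill$\blacksquare$

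\subsection{Proof of Lemma \ref{lem:size}}
Since $0\le\bar B_l\le1$, every reconstruction (\ref{recon}) lies in $[c-R,c+R]$. So does every component of the average (\ref{agg}). By the Cauchy--Schwarz inequality,
\begin{align}
\|\hat\bg_{t+1}\|^2\le d(|c|+R)^2\le4d\Big(c^2+\frac{R^2}3\Big).\label{range}
\end{align}
By Assumption 6(a), $Q(g)$ has mean $c$ and variance $m(m+2)\Delta^2/12$. By Assumption 6(b), $\E[p(1-p)]=1/6$. Since $m\ge1$ and $m\Delta=2R$, (\ref{q2}) gives
\begin{align}
\E g^2=c^2+\frac{(m^2+2m-2)\Delta^2}{12}\ge c^2+\frac{R^2}3.
\end{align}
Summing over the $d$ components and using Assumption 4, we obtain $d(c^2+R^2/3)\le G^2$. With (\ref{range}), this proves the lemma. \hfill$\blacksquare$

\section{Convergence without Uniformity}\label{sec:without}
\subsection{Counterexamples}
\begin{Theo}\label{th:false}
Assumptions 1--5 do not imply (\ref{bound}), even for arbitrarily small step sizes. The bound can fail (i) when 6(a) and 6(b) also hold, (ii) when 6(a) and 6(c) also hold, and (iii) for every erasure probability $0<\epsilon\le1/8$.
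\end{Theo}

\begin{IEEEproof}
Take $d=n=N=K=1$, $M=2$ and $F_1(w)=F_2(w)=w^2/2$, with exact gradients and a constant step size $\eta\le1/2$. An erased bit is guessed by a fair coin, so (\ref{channel}) holds with $Z_1=\epsilon$ and $P_1=\epsilon/2$. Here $L=\mu=1$, $\Gamma=\sigma_k=0$, and
\begin{align}
H=5G^2+\Delta^2(\epsilon+1/6).
\end{align}

(i) Let the range be $[-1,1]$, let $\epsilon=1/2$, and let $w_0$ be uniform on $[-1,1]$. Then $\bar B_1=1/2$ and $\tilde Q=0$, so $w_t=w_0$ for all $t$. Conditions 6(a) and 6(b) hold in every round, $G^2=1/3$, and $H=13/3$. With $\rho=(1-\eta)^T$, inequality (\ref{bound}) reads
\begin{align}
\frac16\le\frac\rho6+(1-\rho)\frac{13\eta}6.
\end{align}
This is false for all $T\ge1$ when $\eta<1/13$.

(ii) Let the range be $[-1,1]$, and let $\epsilon=0$, $w_0=0$ and $T=1$. Then $G=0$, and $Q(0)=\pm1$ with equal probabilities, so 6(a) and 6(c) hold. Inequality (\ref{bound}) reads $\eta^2/2\le\eta^2/3$, which is false.

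(iii) Let the range be $[-1,3]$ and let $T=1$. Since $0<q_1\le2\epsilon$, we have $\lambda\triangleq1-2q_1\in[1/2,1)$. Take $w_0=1-1/\lambda\in[-1,0)$. Identity (\ref{bitbias}), which does not use Assumption 6, gives $\E\tilde Q(w_0)=1+\lambda(w_0-1)=0$. Hence $\E w_1^2\ge(\E w_1)^2=w_0^2$. But (\ref{bound}) asserts $\E w_1^2\le(1-\eta)w_0^2+\eta^2H$, which is smaller than $w_0^2$ when $\eta<w_0^2/H$.
\end{IEEEproof}

\subsection{A corrected bound}
Example (iii) applies to any constant $H$ that does not depend on the step size. Enlarging the constant therefore cannot repair (\ref{bound}). It is enough to add a term linear in $\eta_t$, which is the error floor familiar from biased SGD \cite{AS}. Define
\begin{align}
\beta&=\sqrt d\,\Delta\sum_{l=1}^n2^{l}Z_l,\qquad
\kappa=\sqrt d\,\Delta\sum_{l=1}^n2^{l-1}\sqrt{Z_l},\\
V&=\Big(\sqrt{G^2+d\Delta^2/4}+\kappa\Big)^2.
\end{align}

\begin{Theo}\label{th:general}
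Let Assumptions 1--4 hold, and let $0<\eta_t\le1/\mu$ for $1\le t\le T$. Then (\ref{bound}) holds with $\eta_t^2H$ replaced by $\eta_t^2V+\eta_t\beta^2/\mu$.
\end{Theo}

\begin{Remark}
Suppose that $d\Delta^2\le G^2$, $\kappa\le G/2$, and $\beta^2\le\mu\eta_tG^2$ for $1\le t\le T$. Then $V\le3G^2$, so $\eta_t^2V+\eta_t\beta^2/\mu\le4G^2\eta_t^2$. Thus the bound of \cite{XKL} holds exactly as printed, with no uniformity condition, when the quantizer is fine enough and the synthesized channels are reliable enough for the chosen step sizes.
\end{Remark}

\begin{IEEEproof}
Neither (\ref{step}) nor the expression for $\bb_t$ through (\ref{bitbias}) uses Assumption 6. Since $q_l\le Z_l+P_l\le2Z_l$, we have $\|\bb_t\|\le\beta$, and hence
\begin{align}
-2\E\langle\bb_t,\bw_t-\bw^*\rangle\le\mu\Theta_t+\beta^2/\mu.\label{young}
\end{align}
By (\ref{q2}), $\E\|Q(\bg_{t+1}^k)\|^2\le G^2+d\Delta^2/4$. Also,
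\begin{align}
\E(\bar B_l-B_l)^2&=(1-P_l)Z_l^2+P_l(1-Z_l)^2\nonumber\\
&\le Z_l^2+Z_l(1-Z_l)=Z_l.
\end{align}
Minkowski's inequality, applied to (\ref{bits}) and (\ref{recon}), gives first $\E\|\tilde Q(\bg_{t+1}^k)-Q(\bg_{t+1}^k)\|^2\le\kappa^2$ and then $\E\|\tilde Q(\bg_{t+1}^k)\|^2\le V$. By convexity of the squared norm and independence of the schedule, $\E\|\hat\bg_{t+1}\|^2\le V$. Substituting this and (\ref{young}) into (\ref{step}) yields
\begin{align}
\Theta_{t+1}\le(1-\mu\eta_{t+1})\Theta_t+\eta_{t+1}^2V+\eta_{t+1}\beta^2/\mu.
\end{align}
Iterating and applying smoothness as before completes the proof.
\end{IEEEproof}

\section{Conclusion}
Under the conditions used in its original proof, the convergence bound of \cite{XKL} follows from the classical SGD recursion and the fact that reconstructions stay in the range of the quantizer. The constant $H$ can then be reduced to $4G^2$. Under the five listed assumptions alone the bound is false, and the same recursion gives a valid replacement that accounts for the bias of the channel.

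\begin{thebibliography}{10}
\bibitem{XKL} H. Xiao, W. Kang, and N. Liu, ``Polar code based federated learning: Convergence analysis and resource allocation,'' arXiv:2608.13961, 2026.
\bibitem{Arikan} E. Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 7, pp. 3051--3073, 2009.
\bibitem{Li} X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, ``On the convergence of FedAvg on non-IID data,'' in \emph{Proc. ICLR}, 2020.
\bibitem{Wei} X. Wei and C. Shen, ``Federated learning over noisy channels: Convergence analysis and design examples,'' arXiv:2101.02198, 2021.
\bibitem{Chang} W.-T. Chang and R. Tandon, ``Communication efficient federated learning over multiple access channels,'' arXiv:2001.08737, 2020.
\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM J. Optim.}, vol. 19, no. 4, pp. 1574--1609, 2009.
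\bibitem{RSS} A. Rakhlin, O. Shamir, and K. Sridharan, ``Making gradient descent optimal for strongly convex stochastic optimization,'' in \emph{Proc. ICML}, 2012, arXiv:1109.5647.
\bibitem{Qu} L. Qu, S. Song, C.-Y. Tsui, and Y. Mao, ``How robust is federated learning to communication error? A comparison study between uplink and downlink channels,'' arXiv:2310.16652, 2023.
\bibitem{AS} A. Ajalloeian and S. U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.
\bibitem{Ma} X. Ma, H. Sun, R. Q. Hu, and Y. Qian, ``Approximate wireless communication for lossy gradient updates in IoT federated learning,'' arXiv:2404.11035, 2024.
\end{thebibliography}
\end{document}
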